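\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\HH}{{\cal H}}
\newcommand{\F}{{\cal F}}
\newcommand{\M}{{\cal M}}
\newcommand{\D}{{\cal D}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\mathop{\rm Re}}

\title{A M\"untz theorem and sharp duality gaps\\
for pathwise optimization with smooth penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dual bounds for swing option problems in a Wiener filtration, where
the martingale penalty is replaced by its $k$-fold time integral. Dokuchaev
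(2016) stated that these bounds are exact for every $k$. We disprove this for
each $k\ge1$ and determine how far it can be repaired by combining the orders
from a set $\Lambda$. For a non-degenerate volume constraint, the bound is exact
for all payoffs if and only if $0\in\Lambda$ or $\sum_{k\in\Lambda}1/k=\infty$.
The gap is governed by $\rho=\prod_{k\in\Lambda}k/(k+1)$. With quadratic costs,
the gap of every problem is at least $\rho^2$ times the value of perfect
information, and this constant is sharp. With linear rewards and bounded rates,
the worst ratio of the bound to the price is the same for every $\rho>0$ as
without any penalty. If in addition the constraint is polyhedral, the gap for a
fixed payoff is $O(\rho)$, and this order is attained. In the last setting we
also find the optimal convergence rate for arbitrary linear penalties with $k$
time derivatives.
\end{abstract}

\section{Introduction}

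Dokuchaev (2016) extended the First Order BSPDEs of Bender and Dokuchaev (2016,
2017) to swing options on several commodities, and proposed a dual method for
estimating their value. In this method, the holder sees the whole future and
pays a penalty that is linear in the control. The usual coefficient of the
penalty is a martingale increment $M(T)-M(t)$. The new proposal was to integrate
it $k$ times in $t$, so that only smooth processes have to be simulated.
Theorem 4.1 of that paper asserts that no duality gap arises, for any fixed $k$.
The same assertion is made for general concave problems in Theorem 5.1 of
Dokuchaev (2015). The present paper shows that the assertion fails for every
$k\ge1$, and finds the price of smoothness.

Multipliers for the constraint of adaptedness go back to Rockafellar and Wets
(1976) and Davis and Burstein (1992). They were developed into numerical methods
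by Rogers (2002, 2007), Haugh and Kogan (2004), and Brown {\em et al} (2010).
For swing options on one commodity, martingale duality is due to Bender and
Dokuchaev (2016, 2017). Exact dual representations for controlled diffusions
were obtained by Diehl {\em et al} (2017) and Henry-Labord\`ere {\em et al}
(2016), and recently by Bank and de Feo (2026) and Bank {\em et al} (2026).
These works use classes of penalties rich enough to close the gap. We know of no
earlier analysis of the gap left by the integrated penalties.

Restricting multipliers to a subspace relaxes a constraint to a system of moment
conditions; see e.g.\ Kuhn {\em et al} (2011). Here the moments are taken with
respect to the length of the look-ahead. This connects the problem with the
theorem of M\"untz and Sz\'asz on approximation by powers, for which we refer to
Borwein and Erd\'elyi (1995).

We allow any set $\Lambda$ of orders, with a separate martingale for each, and
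show that, for a non-degenerate constraint, M\"untz's condition decides whether
the bound is exact for all payoffs. For quadratic costs we identify the bound
completely: it is the value of a contract in which an explicit share is managed
by an insider. Consequently, a single order $k\ge1$ gives the true price only if
no penalty was needed. For bounded rates, the moment conditions must be met by
controls that satisfy hard constraints on every path. We construct two families
of such controls. One gives the exact worst-case ratio of the bound to the
price. The other gives lower bounds for martingale payoffs, whose order is
optimal for polyhedral constraints, and it applies to other smooth penalties too.

\section{Problem setting}

Let $W$ be a standard Wiener process in $\R^n$, let $\{\F_t\}_{t\in[0,T]}$ be
its augmented filtration, and write $\E_t=\E\{\cdot|\F_t\}$. A {\em payoff} is
an adapted RCLL process $X$ with values in $[0,\infty)^n$ and
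$\E\sup_t|X(t)|^2<\infty$.

Let $\Gamma\ne\R^n$ be a closed convex set such that $x\in\Gamma$ whenever
$y\in\Gamma$ and $x\le y$ componentwise. This includes all domains of Dokuchaev
(2016). We fix $y_0\in\Gamma$. As in that paper, there are two cases:
\begin{itemize}
\item[(L)] $f(x,u)=u^\top x$ and $K=[0,L]^n$;
\item[(Q)] $f(x,u)=u^\top x-u^\top Gu$ and $K=\R^n$, with $G=G^\top$ positive
definite.
\end{itemize}

Let $\HH=L_2(0,T;L_2(\Omega,\F_T,\PP;\R^n))$, with inner product
$(\cdot,\cdot)$. Let $V$ be the space of square integrable progressively
measurable processes with values in $\R^{n\times n}$. We write $|\cdot|$ for the
Euclidean norm of a vector or matrix, and $\|\cdot\|$ for the norm in
$L_2([0,T]\times\Omega)$.

\subsection{The control problem}

Let $\bar U$ be the set of $K$-valued $u\in\HH$ with
$y_0+\int_0^Tu(t)dt\in\Gamma$ a.s., and let $U$ be the set of its adapted
elements. Put
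\[
F(u)=\int_0^Tf(X(t),u(t))dt,\qquad J=\sup_{u\in U}\E F(u),\qquad
\bar J=\sup_{u\in\bar U}\E F(u).
\]
Thus $J$ is the price, and $\bar J-J$ is the value of perfect information.

In case (L), let $\one=(1,\dots,1)^\top$ and
$q=\max\{r\in[0,L]:\ y_0+rT\one\in\Gamma\}$. In this case we assume throughout
that the constraint is {\em non-degenerate}:
\begin{equation}\label{nondeg}
0<q<L.
\end{equation}
This means that $y_0$ is an interior point and that full exercise at all times
is not allowed. We fix an outer normal $a$ to $\Gamma$ at the boundary point
$y_0+qT\one$. Its components are non-negative, and we normalize it by
$a^\top\one=1$.

If $\xi\ge0$ is a scalar square integrable martingale, then, in case (L),
\begin{equation}\label{Jmart}
J=qT\xi(0)\qquad\hbox{for}\quad X=a\xi.
\end{equation}
Indeed, $\E F(u)=\E[\xi(T)a^\top\int_0^Tu\,dt]\le qT\xi(0)$ for $u\in U$, with
equality for $u\equiv q\one$.

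\subsection{The dual bounds}

For $v\in V$, Dokuchaev (2016) sets $\mu_v^{(0)}(t)=\int_t^Tv\,dW$ and
$\mu_v^{(k)}(t)=-\int_t^T\mu_v^{(k-1)}(s)ds$. By the stochastic Fubini theorem,
\begin{equation}\label{muk}
\mu_v^{(k)}(t)=\frac{(-1)^k}{k!}\int_t^T(s-t)^kv(s)dW(s).
\end{equation}
For $\Lambda\subset\{0,1,2,\dots\}$, let $\M_\Lambda$ be the linear span of all
$\mu_v^{(k)}$ with $k\in\Lambda$ and $v\in V$. Define
\[
\D(\mu)=\sup_{u\in\bar U}\,[\E F(u)+(\mu,u)],\qquad
D_\Lambda=\inf_{\mu\in\M_\Lambda}\D(\mu).
\]
The processes (\ref{muk}) are orthogonal to $U$, so $J\le D_\Lambda\le\bar J$.
The assertion discussed in the introduction is that $D_{\{k\}}=J$ for every $k$.

By the martingale representation theorem, each $u\in\HH$ has a unique
decomposition
\begin{equation}\label{dec}
u(t)=\hat u(t)+\int_t^T\kappa_u(t,s)dW(s),\qquad \hat u(t)=\E_tu(t),
\end{equation}
where $\kappa_u\in L_2(0,T;V)$ and $\kappa_u(t,s)=0$ for $t>s$. We call
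$\kappa_u$ the {\em kernel} of $u$.

\begin{lemma}\label{relax}
$D_\Lambda=\max_{u\in U_\Lambda}\E F(u)$, where $U_\Lambda$ is the set of
$u\in\bar U$ such that
\begin{equation}\label{mom}
\int_0^s(s-t)^k\kappa_u(t,s)dt=0\quad
\hbox{for a.e. }(s,\omega)\hbox{ and all }k\in\Lambda.
\end{equation}
\end{lemma}

\section{The main results}

Put
\[
\rho=\rho(\Lambda)=\prod_{k\in\Lambda}\frac{k}{k+1}.
\]
Note that $\rho=0$ if and only if $0\in\Lambda$ or
$\sum_{k\in\Lambda}1/k=\infty$.

\begin{theorem}\label{ThM}
Fix all data except the payoff, in case (Q) or in case (L) with (\ref{nondeg}).
Then $D_\Lambda=J$ for every payoff if and only if $\rho(\Lambda)=0$.
\end{theorem}

For instance, the prime orders together are exact, but the positive squares are
not. The next three theorems describe the size of the gap.

\begin{theorem}\label{ThQ}
In case (Q), for every payoff and every $\Lambda$,
\begin{equation}\label{insider}
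D_\Lambda=\max\,\bigl[(1-\theta)\E F(u_1)+\theta\,\E F(u_2)\bigr],
\qquad\theta=\rho^2.
\end{equation}
The maximum is over adapted $u_1\in\HH$ and arbitrary $u_2\in\HH$ such that
$(1-\theta)u_1+\theta u_2\in\bar U$. In particular,
\begin{equation}\label{univ}
D_\Lambda-J\ \ge\ \rho^2\,(\bar J-J).
\end{equation}
\end{theorem}

So the dual problem hands the share $\rho^2$ of the contract to an insider who
knows the whole path. Order $1$ always leaves at least a quarter of the value of
perfect information, and order $2$ leaves at least $4/9$. The following example
shows that, for each $\Lambda$, the constant in (\ref{univ}) cannot be increased.

\begin{example}\label{Ex}
In case (Q), take $n=T=G=1$, $y_0=0$, and $\Gamma=(-\infty,1]$. Let $0<\e<1$ and
$X=3+N$, where $N$ is $W$ stopped at $\e\wedge\inf\{t:|W(t)|=1\}$. Then $J=2$
and
\begin{equation}\label{exf}
D_\Lambda=2+\frac14\,\E\int_0^\e\frac{\theta s(1-s)}{1-s+\theta s}\,
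d\langle N\rangle_s,\qquad\theta=\rho^2.
\end{equation}
The choice $\theta=1$ gives $\bar J$. Hence $\bar J>J$ and
$D_\Lambda-J\le\rho^2(\bar J-J)/(1-\e)$.
\end{example}

In case (L), comparison with the constant control $q\one$ gives
$\bar J\le(L/q)J$ for every payoff. If $\rho>0$, the penalties do not improve
this trivial estimate, even for geometric Brownian motions.

\begin{theorem}\label{ThR}
Consider case (L) with (\ref{nondeg}), and let
$X(t)=a\exp(\sigma W_1(t)-\sigma^2t/2)$. Then $J=qT$ for all $\sigma$, whereas
$D_\Lambda\to LT$ as $\sigma\to+\infty$ if $\rho(\Lambda)>0$. Consequently, with
the supremum over all payoffs such that $J>0$,
\[
\sup_X\frac{D_\Lambda}{J}=
\begin{cases}1,&\rho(\Lambda)=0,\\ L/q,&\rho(\Lambda)>0.\end{cases}
\]
\end{theorem}

For a fixed payoff, the worst gap in case (L) has order $\rho$ when $\Gamma$ is
a polyhedron.

\begin{theorem}\label{ThL}
Consider case (L) with (\ref{nondeg}).
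\begin{itemize}
\item[(i)] Let $X=a\xi$, where $\xi\ge0$ is any non-constant square integrable
martingale. There is $c>0$ such that $D_\Lambda-J\ge c\rho(\Lambda)$ for all
$\Lambda$.
\item[(ii)] Let $\Gamma$ be a polyhedron. There is $C_\Gamma$, depending only on
$\Gamma$, such that for all payoffs and all $\Lambda$
\[
D_\Lambda-J\le C_\Gamma LT\,\bigl(\E\sup_t|X(t)|^2\bigr)^{1/2}\rho(\Lambda).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The proof in Dokuchaev (2016) uses Lemma 4.1 of that paper, which characterizes
adaptedness by orthogonality to the penalties of all orders. The Lagrangian
contains only one order, and this is where the argument fails. The minimax step
is valid. The conclusion is also valid for $k=0$, because (\ref{mom}) then
forces $u$ and $\hat u$ to use the same total volume.
\end{remark}

\section{On numerical implementation}

\subsection*{The number of orders}

If $\Lambda$ consists of $m$ positive orders, then $\rho(\Lambda)\ge1/(m+1)$,
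with equality for $\{1,\dots,m\}$. To reduce the gap to $\e$, one therefore needs
$m+1\ge((\bar J-J)/\e)^{1/2}$ in case (Q), and $m+1\ge c/\e$ in the setting of
Theorem \ref{ThL}(i). This holds even if all $m$ martingales are chosen
optimally.

\subsection*{Other smooth penalties}

One can try to smooth a martingale in a different way. For an integer $k\ge1$
and $R\ge1$, let ${\cal S}_k(R)$ be the set of all $\mu\in\HH$ with paths in the
Sobolev space $W_2^k(0,T)$ such that
\[
\E_t\mu(t)=0\quad\hbox{for a.e. }t,\qquad \|d^k\mu/dt^k\|\le R.
\]
The first condition says that the penalty has zero mean for every adapted
process. The smallest gap available in this class is
\[
\Delta_k(R)=\inf_{\mu\in{\cal S}_k(R)}\D(\mu)-J.
\]

\begin{theorem}\label{ThS}
Consider case (L) with (\ref{nondeg}). The following holds with positive
constants $c,C$ independent of $R\ge1$.
\begin{itemize}
\item[(i)] For each payoff from Theorem \ref{ThL}(i),
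$\Delta_k(R)\ge cR^{-1/(2k-1)}$.
\item[(ii)] If $\Gamma$ is a polyhedron, then $\Delta_k(R)\le CR^{-1/(2k-1)}$
for each payoff. It suffices to use the penalties
\begin{equation}\label{moll}
\mu(t)=\int_t^Tg\Bigl(\frac{s-t}{\ell}\Bigr)v(s)dW(s),\qquad v\in V,
\end{equation}
with $\ell$ of order $R^{-2/(2k-1)}$. Here $g:\R\to[0,1]$ is a fixed smooth
function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
\end{itemize}
\end{theorem}

For polyhedral constraints, (\ref{moll}) is thus a convergent replacement for
(\ref{muk}) that uses a single martingale, and its rate is optimal.

\section{The proofs}

\subsection{Preliminary results}

We use the following minimax theorem (Ekeland and Temam (1999), Chapter VI,
Proposition 2.3). Let ${\cal A},{\cal B}$ be non-empty closed convex subsets of
a Hilbert space. Let ${\cal L}(u,\mu)$ be continuous, concave in $u\in{\cal A}$,
and convex in $\mu\in{\cal B}$. Suppose that ${\cal A}$ is bounded, or that
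${\cal L}(u,\mu_0)\to-\infty$ as $\|u\|\to\infty$ for some $\mu_0\in{\cal B}$.
Then $\inf_\mu\sup_u{\cal L}=\max_u\inf_\mu{\cal L}$.

It follows that, for any convex set $\M\subset\HH$ containing $0$,
\begin{equation}\label{minimax}
\inf_{\mu\in\M}\D(\mu)=\max_{u\in\bar U}\Bigl[\E F(u)+\inf_{\mu\in\M}(\mu,u)\Bigr].
\end{equation}
Indeed, $\D$ is convex and bounded on bounded sets, hence continuous, so $\M$
can be replaced by its closure. The set $\bar U$ is closed and convex. It is
bounded in case (L), and $\mu_0=0$ works in case (Q).

\medskip\noindent
{\em Proof of Lemma \ref{relax}.} For the linear space $\M_\Lambda$, the inner
infimum in (\ref{minimax}) is $0$ if $u\perp\M_\Lambda$ and $-\infty$ otherwise.
By (\ref{muk}), (\ref{dec}), and the It\^o isometry,
\[
(\mu_v^{(k)},u)=\frac{(-1)^k}{k!}\,\E\int_0^T{\rm tr}\Bigl[v(s)^\top
\int_0^s(s-t)^k\kappa_u(t,s)dt\Bigr]ds.
\]
The inner integral belongs to $V$. Hence $u\perp\M_\Lambda$ is equivalent to
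(\ref{mom}). $\Box$

\medskip
Integration of (\ref{dec}) gives
\begin{equation}\label{vol}
\int_0^Tu\,dt=\int_0^T\hat u\,dt+\int_0^TZ_u\,dW,\qquad
Z_u(s)=\int_0^s\kappa_u(t,s)dt.
\end{equation}
Since $X$ is adapted, we also have, with $G=0$ in case (L),
\begin{equation}\label{split}
\E F(u)=\E F(\hat u)-{\cal Q}(u),\qquad
{\cal Q}(u)=\E\int_0^T\!\!\int_0^s|G^{1/2}\kappa_u(t,s)|^2dt\,ds.
\end{equation}

The classical Gram determinant formula states that the distance in $L_2(0,1)$
from the constant $1$ to the span of $\{x^k:k\in\Lambda\}$ is $\rho(\Lambda)$;
see Borwein and Erd\'elyi (1995), Section 4.2. (For infinite $\Lambda$, pass to
the limit over finite subsets.) Let $e_\Lambda$ be the projection of $1$ onto
the orthogonal complement of this span. Then
\begin{equation}\label{eL}
\int_0^1e_\Lambda\,dx=\int_0^1e_\Lambda^2\,dx=\rho^2,\qquad
\int_0^1x^ke_\Lambda(x)dx=0,\quad k\in\Lambda.
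\end{equation}
The function $1-e_\Lambda$ lies in the closed span. So, for $u\in U_\Lambda$,
we have $Z_u(s)=\int_0^se_\Lambda(1-t/s)\kappa_u(t,s)dt$. By the
Cauchy--Schwarz inequality, for any constant matrix $A$,
\begin{equation}\label{CS}
|AZ_u(s)|^2\le\rho^2s\int_0^s|A\kappa_u(t,s)|^2dt,\qquad u\in U_\Lambda.
\end{equation}

\begin{lemma}\label{zero}
If $\rho(\Lambda)=0$, then $D_\Lambda=J$.
\end{lemma}
{\em Proof.} Let $u\in U_\Lambda$. By (\ref{CS}), $Z_u=0$. By (\ref{vol}) and
the convexity of $K$, $\hat u\in U$. By (\ref{split}),
$\E F(u)\le\E F(\hat u)\le J$. $\Box$

\subsection{The case of quadratic costs}

{\em Proof of Theorem \ref{ThQ}.} By Lemma \ref{zero}, we may assume $\theta>0$.
Given $u\in U_\Lambda$, set
\[
u_1=\hat u,\qquad u_2(t)=\hat u(t)+\int_t^T\frac{Z_u(s)}{\theta s}\,dW(s).
\]
By (\ref{CS}),
\[
{\cal Q}(u_2)=\theta^{-2}\,\E\int_0^Ts^{-1}|G^{1/2}Z_u(s)|^2ds
\le\theta^{-1}{\cal Q}(u).
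\]
In particular, $u_2\in\HH$. Since $\theta Z_{u_2}=Z_u$, the process
$(1-\theta)u_1+\theta u_2$ has the same total volume as $u$, so the pair is
admissible. Its reward is $\E F(\hat u)-\theta{\cal Q}(u_2)\ge\E F(u)$.

Conversely, given an admissible pair, set
\[
u(t)=(1-\theta)u_1(t)+\theta\hat u_2(t)
+\int_t^Te_\Lambda(1-t/s)\frac{Z_{u_2}(s)}{s}\,dW(s).
\]
By (\ref{eL}) and the Cauchy--Schwarz inequality,
\[
{\cal Q}(u)=\theta\,\E\int_0^Ts^{-1}|G^{1/2}Z_{u_2}(s)|^2ds\le\theta{\cal Q}(u_2).
\]
Again by (\ref{eL}), $u$ satisfies (\ref{mom}) and $Z_u=\theta Z_{u_2}$. So $u$
has the same total volume as $(1-\theta)u_1+\theta u_2$, and $u\in U_\Lambda$.
By (\ref{split}) and concavity,
\[
\E F(u)\ge(1-\theta)\E F(u_1)+\theta\,\E F(\hat u_2)-\theta{\cal Q}(u_2)
=(1-\theta)\E F(u_1)+\theta\,\E F(u_2).
\]
Lemma \ref{relax} now gives (\ref{insider}). Every pair in $U\times\bar U$ is
admissible, which gives (\ref{univ}). $\Box$

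\medskip\noindent
{\em Proof for Example \ref{Ex}.} For $\theta\in[0,1]$, let
$b(s)=(1-s)/(1-s+\theta s)$ on $[0,\e]$, and let
$p(t)=1+\int_0^{t\wedge\e}b\,dN$. The function $b$ is positive and
non-increasing, $b(0)=1$, and $|N|\le1$. Integration by parts gives $|p-1|\le1$,
so $p\ge0$.

For an admissible pair, add to the reward in (\ref{insider}) the non-negative
term $\E[p(1)(1-\int_0^1((1-\theta)u_1+\theta u_2)dt)]$. Maximizing without the
volume constraint, we get the upper bound
\[
1+\frac{1-\theta}4\|X-p\|^2+\frac\theta4\|X-p(1)\|^2
=2+\frac14\E\int_0^\e\bigl[(1-s)(1-b)^2+\theta sb^2\bigr]d\langle N\rangle_s,
\]
which is the right-hand side of (\ref{exf}). The maximizers are $u_1=(X-p)/2$
and $u_2=(X-p(1))/2$. Their combined volume is
\[
1+\frac12\int_0^\e\bigl[1-s-(1-s+\theta s)b(s)\bigr]dN(s)=1,
\]
so the bound is attained. The values $\theta=0$ and $\theta=1$ give $J$ and
$\bar J$. $\Box$

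\subsection{Kernels with vanishing moments}

In case (L), the controls must be bounded, and the $L_2$ information in
(\ref{eL}) is not enough. We need kernels with pointwise bounds. In this
subsection $\rho(\Lambda)>0$, and
\[
S=\sum_{k\in\Lambda}\frac1k<\infty,\qquad h=e^{-2S}.
\]
From $\ln(1+1/k)\ge1/k-1/(2k^2)$ we get
\begin{equation}\label{hrho}
\sqrt h\ge e^{-\pi^2/12}\rho\ge\rho/3.
\end{equation}
We use a Blaschke product, as in the standard proof of M\"untz's theorem (Rudin
(1987), Theorem 15.26). The scale $h$ is familiar from M\"untz--Jackson
theorems; see Newman (1965). What we need in addition is a bound that is uniform
in $\Lambda$.

\begin{lemma}\label{phi}
There is a real function $\varphi\in C^1(\R)$, vanishing outside $[0,1/h]$, with
\[
\int\varphi\,dx=1,\qquad\int x^k\varphi(x)dx=0\quad(k\in\Lambda),\qquad
|\varphi(x)|+|\varphi'(x)|\le\frac{C_0}{(1+|x|)^2},
\]
where $C_0$ is an absolute constant. Moreover,
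$\Phi(z)=\int_0^\infty x^z\varphi(x)dx$ satisfies
$|\Phi(z)|\ge c_\Lambda(1+|z|)^{-27}$ on the line $\re z=1/2$, with
$c_\Lambda>0$.
\end{lemma}
{\em Proof.} Define
\[
b_k(z)=\frac{1-z/k}{1+z/(k+6)},\qquad B(z)=\prod_{k\in\Lambda}b_k(z),\qquad
\Phi(z)=\frac{B(z)h^{-z}}{(1+z/4)^{27}}.
\]
Since $S<\infty$, the product converges locally uniformly and $\Phi$ is analytic
for $\re z>-4$. We have $\Phi(0)=1$ and $\Phi(k)=0$ for $k\in\Lambda$. If
$\re z\ge-3$, then $|k-z|\le|k+6+z|$, and therefore
\begin{equation}\label{Bb}
|b_k(z)|\le e^{6/k},\qquad|B(z)|\le e^{6S}.
\end{equation}

Let $|\re z|\le3$ and $k_0=4(1+|z|)^2$. We estimate
$B(z)h^{-z}=\prod_{k\in\Lambda}b_k(z)e^{2z/k}$. Each factor has modulus at most
$e^{12/k}$, so the factors with $k\le k_0$ contribute at most $(ek_0)^{12}$. For
$k>k_0$, we use $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$ to get
\[
|\log b_k(z)+2z/k|\le\frac{2|z|^2+6|z|}{k^2}\le\frac{k_0}{k^2}.
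\]
These factors contribute at most $e^2$. Thus, with an absolute constant $C$,
\begin{equation}\label{Phib}
|\Phi(z)|\le C(1+|z|)^{-3},\qquad|\re z|\le3.
\end{equation}

Set $\varphi(x)=0$ for $x\le0$ and
\[
\varphi(x)=\frac1{2\pi i}\int_{\re z=\alpha}\Phi(z)x^{-z-1}dz,\qquad x>0.
\]
By (\ref{Bb}) and Cauchy's theorem, this does not depend on $\alpha\ge-3$. It is
real because $\Phi(\bar z)=\overline{\Phi(z)}$. Letting $\alpha\to+\infty$ and
using (\ref{Bb}), we find that $\varphi(x)=0$ for $hx>1$. Taking $\alpha=\pm3$
and using (\ref{Phib}), we obtain, with absolute constants,
\[
|\varphi(x)|\le C\min(x^2,x^{-4}),\qquad|\varphi'(x)|\le C\min(x,x^{-5}),
\qquad x>0.
\]
Hence $\varphi\in C^1(\R)$ and the required bound holds. Fourier inversion in
the variable $\ln x$ gives $\int_0^\infty x^z\varphi\,dx=\Phi(z)$ for
$\re z>-3$, which proves the moment conditions.

Finally, $|b_k(1/2+i\tau)|$ increases with $|\tau|$. So
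$|B(z)|\ge B(1/2)>0$ on $\re z=1/2$. $\Box$

\medskip
The next lemma removes the moments of a bump by a correction that stays small
even after summation over all integer shifts.

\begin{lemma}\label{bump}
Let $\beta$ be a real smooth function with compact support in $(0,1)$, and let
$\e>0$. There are $A\ge1$ and $r\in C^1(\R)$, vanishing outside $[0,A]$, with
\[
\int x^k(\beta(x)+r(x))dx=0\quad(k\in\Lambda),\qquad
\sup_x\sum_{j=-\infty}^\infty|r(x+j)|\le\e.
\]
\end{lemma}
{\em Proof.} Here constants may depend on $\Lambda$ and $\beta$. The function
$\tilde\beta(z)=\int x^z\beta\,dx$ decays faster than any power on $\re z=1/2$.
By Lemma \ref{phi}, the real function
\[
\nu(\lambda)=\frac1{2\pi i}\int_{\re z=1/2}\frac{\tilde\beta(z)}{\Phi(z)}\,
\lambda^{-z-1}dz
\]
satisfies $|\nu(\lambda)|\le C\lambda^{-3/2}$. For $x>0$, we have
$\int_0^\infty\varphi(x/\lambda)\lambda^{-z-2}d\lambda=x^{-z-1}\Phi(z)$. So
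Fubini's theorem and Mellin inversion give
\[
\beta(x)=\int_0^\infty\varphi(x/\lambda)\nu(\lambda)\frac{d\lambda}\lambda.
\]
For $H\ge1$, put
$r(x)=-\int_H^\infty\varphi(x/\lambda)\nu(\lambda)\lambda^{-1}d\lambda$. Then
$r\in C^1(\R)$ and $|r|\le CH^{-3/2}$.

The function $\beta+r$ is given by the integral over $0<\lambda<H$. It therefore
vanishes outside $[0,A]$, where $A=H/h$, and so does $r$. Its moments of orders
$k\in\Lambda$ vanish by Fubini's theorem, which applies because
$\int_0^H\lambda^{k-3/2}d\lambda<\infty$ for $k\ge1$. Finally,
$\sum_j|r(x+j)|\le(H/h+1)CH^{-3/2}\le\e$ for large $H$. $\Box$

\subsection{The worst-case ratio}

Suppose that a scalar process $w$ satisfies $0\le w\le L$ and
$\int_0^Tw\,dt\le qT$. Then $u=w\one\in\bar U$, and
$\E F(u)=\E\int_0^T\xi\hat w\,dt$ for $X=a\xi$. Both constructions below have
this form.

The first is modelled on the martingales that either grow by a large factor or
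die, which are standard examples for prophet inequalities; see Hill and Kertz
(1992). The holder exercises in a short period just before the price collapses,
and Lemma \ref{bump} makes this use of the future invisible to the penalties.

\medskip\noindent
{\em Proof of Theorem \ref{ThR}.} Write $X=a\xi$. By (\ref{Jmart}), $J=qT$, and
$D_\Lambda\le\bar J\le LT$. In view of Lemma \ref{zero} and the bound
$\bar J\le(L/q)J$, it remains to show that
$\liminf_{\sigma\to\infty}D_\Lambda\ge LT$ when $\rho>0$.

{\em Step 1: parameters.} Take $\e>0$ with $\e(4T+L)\le qT$, $5\e<L$, and
$3\e<T$. Choose a smooth $\beta$ with compact support in $(0,1)$ such that
$0\le\beta\le L-4\e$ and $\int\beta\ge L-5\e$. Take $r$ and $A$ from Lemma
\ref{bump}, and put
\[
\psi=\beta+r,\qquad\ell=\e/A,\qquad t_j=\e+j\ell.
\]
Let $m$ be the largest integer with $t_{m+1}\le T$; then $m\ell\ge T-3\e$.
Choose $\eta\in(0,\ell)$ so small that $\beta=0$ on $[1-\eta/\ell,1]$ and
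$m\eta\ell^{-1}\sup|\psi'|\le\e$. None of these choices depends on $\sigma$.

{\em Step 2: the control.} Let $\Omega_0=\Omega$ and, for $j=1,\dots,m$,
\[
\Omega_j=\Omega_{j-1}\cap\{W_1(t_j+\eta)-W_1(t_j)>\sigma\eta/2\},\qquad
M_j(s)=\PP(\Omega_{j-1}\setminus\Omega_j\,|\,\F_s).
\]
With $p=\PP(W_1(\eta)>\sigma\eta/2)$, we have
\[
M_j(t_j)=(1-p)\Ind_{\Omega_{j-1}},\qquad
M_j(t_j+\eta)=\Ind_{\Omega_{j-1}\setminus\Omega_j}.
\]
Put $\beta_j(t)=\beta((t_j-t)/\ell)$ and
\[
w(t)=2\e+\sum_{j=1}^m\beta_j(t)M_j(t_j)
+\sum_{j=1}^m\int_{t_j}^{t_j+\eta}\psi\Bigl(\frac{s-t}\ell\Bigr)dM_j(s).
\]
The function $\beta_j$ vanishes outside $(t_{j-1}+\eta,t_j)$, and
$\Omega_{j-1}\in\F_{t_{j-1}+\eta}$. The integrands vanish for $s\le t$. Hence
$\hat w(t)=2\e+\sum_j\beta_j(t)M_j(t_j)$. The kernel of $w$ is
$\psi((s-t)/\ell)$ times a process that does not depend on $t$ and vanishes for
$s<\e=A\ell$. By Lemma \ref{bump}, it satisfies (\ref{mom}).

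{\em Step 3: admissibility.} Since $0\le M_j\le1$, integration by parts shows
that the $j$th stochastic integral differs from
$\psi((t_j-t)/\ell)[M_j(t_j+\eta)-M_j(t_j)]$ by at most
$\eta\ell^{-1}\sup|\psi'|$. Therefore
\[
\Bigl|w(t)-2\e-\sum_j\beta_j(t)\Ind_{\Omega_{j-1}\setminus\Omega_j}\Bigr|
\le\sum_j\Bigl|r\Bigl(\frac{t_j-t}\ell\Bigr)\Bigr|+\e\le2\e.
\]
At most one of the events $\Omega_{j-1}\setminus\Omega_j$ occurs. So
$0\le w\le L$ and $\int_0^Tw\,dt\le4\e T+L\ell\le qT$. Thus
$w\one\in U_\Lambda$.

{\em Step 4: the reward.} Under the measure with density $\xi(T)$, the
increments $W_1(t_j+\eta)-W_1(t_j)$ are independent and normal, with mean
$\sigma\eta$ and variance $\eta$. Hence
$\E[\xi(t)\Ind_{\Omega_{j-1}}]=(1-p)^{j-1}$ whenever $\beta_j(t)\ne0$. By Lemma
\ref{relax},
\[
D_\Lambda\ge\E\int_0^T\xi\hat w\,dt\ge\sum_{j=1}^m(1-p)^j\ell\int\beta\,dx
\ge(1-p)^m(T-3\e)(L-5\e).
\]
Let $\sigma\to+\infty$, so that $p\to0$, and then let $\e\to0$. $\Box$

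\medskip\noindent
{\em Proof of Theorem \ref{ThM}.} Sufficiency is Lemma \ref{zero}. Necessity in
case (L) follows from Theorem \ref{ThR}. In case (Q), by (\ref{univ}), it is
enough to find a payoff with $\bar J>J$.

Let $Y=y_0+\frac12G^{-1}\int_0^TX\,dt$, and let $\Pi$ be the projection onto
$\Gamma$ in the norm $|G^{1/2}\cdot|$. Completing the square shows that the
unique maximizer of $\E F$ over $\bar U$ is
\[
u^*(t)=\tfrac12G^{-1}X(t)+(\Pi Y-Y)/T.
\]
The maximum over the closed convex set $U$ is also attained. So $\bar J=J$
implies that $u^*$ is adapted. Then $\Pi Y-Y$ is $\F_t$-measurable for all
$t>0$, and hence is constant.

Now take $X(t)=a\exp(W_1(t)-t/2)$, where $a\ne0$ is an outer normal to $\Gamma$
at any boundary point; its components are non-negative. The random variable
$a^\top Y$ is not bounded above, while $a^\top\Pi Y$ is. Thus $\Pi Y-Y$ is not
constant, and $\bar J>J$. $\Box$

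\subsection{Lower bounds for a fixed payoff}

The second construction turns a look-ahead on the time scale $\ell$ into a gain
of order $\sqrt\ell$. We stop the noise separately in each interval of length
$\ell$, which keeps the control bounded uniformly in $\ell$.

\begin{lemma}\label{gain}
In the setting of Theorem \ref{ThL}(i), let $C_0>0$ be given. There are
$t_0\in(0,T/2)$ and $c>0$ with the following property. Let $0<\ell\le t_0$, and
let $\varphi\in C^1(\R)$ vanish outside $[0,t_0/\ell]$ and satisfy
\[
\int\varphi\,dx=1,\qquad|\varphi(x)|+|\varphi'(x)|\le C_0(1+|x|)^{-2}.
\]
Then there are $u\in\bar U$ and $\zeta\in V$, with $\zeta(s)=0$ for $s<t_0$,
such that
\[
\E F(u)\ge J+c\sqrt\ell,\qquad
\kappa_u(t,s)=\varphi\Bigl(\frac{s-t}\ell\Bigr)\zeta(s).
\]
\end{lemma}
{\em Proof.} Write $d\xi=\gamma^\top dW$. Since $\xi$ is not constant, there is
$t_0\in(0,T/2)$ with
\[
m_0=\E\int_{t_0}^{T-t_0}|\gamma(s)|ds>0.
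\]
Let $\widetilde W(t)=\int_0^t(\gamma/|\gamma|)^\top dW$, where $\gamma/|\gamma|$
is a fixed unit vector if $\gamma=0$. This is a scalar Wiener process, and
$d\langle\widetilde W,\xi\rangle=|\gamma|ds$.

Divide $[t_0,T-t_0)$ into consecutive intervals $I_j=[s_j,s_{j+1})$ of length
$\ell$, the last possibly shorter. There are at most $T/\ell$ of them. For
$H>0$, put
\[
\chi(s)=\Ind\Bigl\{\max_{s_j\le r\le s}|\widetilde W(r)-\widetilde W(s_j)|
<H\sqrt\ell\Bigr\},\qquad s\in I_j,
\]
and put $\chi=0$ outside these intervals. By Doob's inequality,
$\PP(\chi(s)=0)\le H^{-2}$ for $s\in I_j$. We fix $H=2\sqrt T\|\gamma\|/m_0$.
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{half}
\E\int_0^T\chi|\gamma|ds\ge m_0-\sqrt T\|\gamma\|/H=m_0/2.
\end{equation}
The martingale $N(t)=\int_0^t\chi\,d\widetilde W$ satisfies
$|N(s)-N(s_j)|\le H\sqrt\ell$ on $[s_j,s_{j+1}]$. In particular,
$|N|\le HT/\sqrt\ell$. For $\delta>0$, define
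\[
w(t)=q+\delta\sqrt\ell\int_0^t\frac{dN(s)}{T-s}
-\frac\delta{\sqrt\ell}\int_t^T\varphi\Bigl(\frac{s-t}\ell\Bigr)dN(s).
\]

Integration by parts bounds the first integral by $2\sup|N|/t_0$. The second
integral can be extended to $[0,T]$, and integration by parts on $I_j$ gives
\[
\Bigl|\int_{I_j}\varphi\Bigl(\frac{s-t}\ell\Bigr)dN(s)\Bigr|
\le2C_0H\sqrt\ell\,\sup_{s\in I_j}\Bigl(1+\frac{|s-t|}\ell\Bigr)^{-2}.
\]
The sum of these suprema is at most $1+2\sum_{i\ge1}i^{-2}<5$. Hence
$|w-q|\le\delta H(2T/t_0+10C_0)$. By (\ref{nondeg}), we can fix $\delta$,
independently of $\ell$ and $\varphi$, so that $0\le w\le L$.

For $s\ge t_0$, we have $\int_0^s\varphi((s-t)/\ell)dt=\ell$. So
\[
\int_0^Tw\,dt=qT+\delta\sqrt\ell\,N(T)-\delta\sqrt\ell\,N(T)=qT.
\]
Thus $u=w\one$ belongs to $\bar U$, and its kernel has the required form. By
(\ref{Jmart}) and (\ref{half}),
\[
\E F(u)=qT\xi(0)+\delta\sqrt\ell\,\E\int_0^T\!\!\int_0^t
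\frac{\chi(s)|\gamma(s)|}{T-s}\,ds\,dt\ge J+\frac{\delta m_0}2\sqrt\ell.
\qquad\Box
\]

\noindent
{\em Proof of Theorem \ref{ThL}(i).} We may assume $\rho>0$. Apply Lemma
\ref{gain} with $\varphi$ from Lemma \ref{phi} and $\ell=t_0h$. Since $C_0$ is
absolute, $t_0$ and $c$ do not depend on $\Lambda$. The resulting control
satisfies (\ref{mom}). By Lemma \ref{relax} and (\ref{hrho}),
$D_\Lambda-J\ge c\sqrt{t_0h}\ge c\sqrt{t_0}\,\rho/3$. $\Box$

\medskip\noindent
{\em Proof of Theorem \ref{ThS}(i).} Let $\mu\in{\cal S}_k(R)$. Then
$\mu(t)=\int_0^T\kappa_\mu(t,s)dW(s)$. The It\^o integral is an isometry from
$V$ onto the centred square integrable random vectors, and it commutes with weak
differentiation in the parameter $t$. Hence $\kappa_\mu(\cdot,s)\in W_2^k(0,T)$
for a.e.\ $(s,\omega)$, and
\[
\E\int_0^T\!\!\int_0^T|\partial_t^k\kappa_\mu(t,s)|^2dt\,ds\le R^2.
\]
The kernel vanishes for $t>s$, so its derivatives of orders less than $k$ vanish
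at $t=s$. Applying the Poincar\'e inequality $k$ times, we get
\[
\int_{s-\ell}^s|\kappa_\mu(t,s)|^2dt
\le\ell^{2k}\int_0^T|\partial_t^k\kappa_\mu(t,s)|^2dt,\qquad\ell\le s<T.
\]

Apply Lemma \ref{gain} with a fixed smooth $\varphi$ supported in $[0,1]$ and
with $\int\varphi=1$. Any $\ell\le t_0$ is allowed, and $\kappa_u$ vanishes
unless $s\ge t_0$ and $s-\ell\le t\le s$. By the It\^o isometry,
$|(\mu,u)|\le\ell^kR\|u\|$. Therefore
\[
\D(\mu)-J\ge c\sqrt\ell-L\sqrt{nT}\,R\,\ell^k.
\]
Take $\ell=c_1R^{-2/(2k-1)}$, where $c_1\in(0,t_0]$ and
$L\sqrt{nT}\,c_1^{k-1/2}\le c/2$. The right-hand side is then at least
$\frac12c\sqrt{c_1}\,R^{-1/(2k-1)}$. $\Box$

\subsection{Upper bounds for polyhedral constraints}

\begin{lemma}\label{repair}
In case (L), let $\Gamma$ be a polyhedron. There is $C'_\Gamma$, depending only
on $\Gamma$, such that for all $u\in\bar U$
\[
\E F(u)\le J+C_X\|Z_u\|,\qquad
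C_X=C'_\Gamma\bigl(\E\sup_t|X(t)|^2\bigr)^{1/2}.
\]
\end{lemma}
{\em Proof.} We truncate the control, as Bender and Dokuchaev (2016) do for one
commodity. Write $\Gamma=\{y:a_j^\top y\le d_j,\ j=1,\dots,m\}$. All components
$a_{ji}$ are non-negative, by the monotonicity assumption on $\Gamma$.

Let $u'$ follow $\hat u$, with one change: when the state $y_0+\int_0^tu'ds$
makes constraint $j$ active, all components $i$ with $a_{ji}>0$ are switched off
permanently. Then $u'\in U$ and $0\le u'\le\hat u$. If component $i$ is switched
off by constraint $j$, this constraint is still active at $T$. Using (\ref{vol})
and $u\in\bar U$, we obtain
\[
a_{ji}\int_0^T(\hat u_i-u'_i)dt\le a_j^\top\int_0^T(\hat u-u')dt
=a_j^\top\Bigl(y_0+\int_0^T\hat u\,dt\Bigr)-d_j
\le|a_j|\,\Bigl|\int_0^TZ_u\,dW\Bigr|.
\]
The other components are unchanged. Hence
$F(\hat u)-F(u')\le C'_\Gamma\sup_t|X(t)|\,|\int_0^TZ_udW|$. It remains to take
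expectations, apply the Cauchy--Schwarz inequality, and use
$\E F(u)=\E F(\hat u)$. $\Box$

\medskip\noindent
{\em Proof of Theorem \ref{ThL}(ii).} For $u\in U_\Lambda$, (\ref{CS}) gives
$\|Z_u\|\le\rho\sqrt T\|u\|\le\rho\sqrt n\,LT$. Apply Lemmas \ref{relax} and
\ref{repair}. $\Box$

\medskip\noindent
{\em Proof of Theorem \ref{ThS}(ii).} We may assume $C_X>0$. Let $\M$ be the set
of processes (\ref{moll}) with $\|v\|\le C_X$. By the It\^o isometry, they
satisfy
\[
\|d^k\mu/dt^k\|\le C_X\|g^{(k)}\|_{L_2(\R)}\,\ell^{1/2-k}.
\]
Choose $\ell$ so that the right-hand side equals $R$. Then
$\M\subset{\cal S}_k(R)$. For $u\in\bar U$, put
\[
Z'_u(s)=\int_0^sg\Bigl(\frac{s-t}\ell\Bigr)\kappa_u(t,s)dt.
\]
We have $\inf_{\mu\in\M}(\mu,u)=-C_X\|Z'_u\|$. By the Cauchy--Schwarz
inequality, $\|Z_u-Z'_u\|\le\sqrt\ell\,\|u\|$. Now (\ref{minimax}) and Lemma
\ref{repair} give
\[
\Delta_k(R)\le C_X\sup_{u\in\bar U}\bigl(\|Z_u\|-\|Z'_u\|\bigr)
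\le C_XL\sqrt{nT\ell}=CR^{-1/(2k-1)}.\qquad\Box
\]

\section{Discussion and further questions}

A penalty of order $k\ge1$ gives the weight $(s-t)^k$ to information that
arrives at time $s$ and is used at time $t$. A short look-ahead is therefore
almost free, although it can change the total volume. The number $\rho$ measures
how well several such weights can imitate the constant weight of the martingale
penalty.

Two questions remain open here. In case (Q), the lower bound holds for every
payoff, whereas in case (L) we have proved lower bounds only for martingale
payoffs of the form $a\xi$. It would be useful to know the order of the gap for
mean-reverting prices. Also, the upper bounds in Theorems \ref{ThL} and
\ref{ThS} use that $\Gamma$ is a polyhedron, and we do not know whether the same
rates hold for curved boundaries.

\end{document}
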